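# A ONE-RULE PROOF OF THE $O(n^2)$ MAXIMAL FLOW AND $O(n^3)$ MAX-FLOW BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given that a maximal (blocking) flow in an acyclic layered network with $n$ nodes can be found with $O(n^2)$ effort, arithmetic operations being counted at unit cost. Each node holds one integer, which determines both its priority and the only node to which it may send flow. The analysis consists of one invariant and one count. With other parameters, the same rule turns any feasible flow in a directed network into a maximum value flow with $O(n^3)$ effort, without layered networks. Waissi [1] states these bounds for a two-sided algorithm. We prove them for a different algorithm, and show by an example with nine nodes that the two-sided algorithm, as printed, need not terminate.

## INTRODUCTION

This paper gives a simple proof that a maximal flow in an acyclic layered network can be found with $O(n^2)$ effort. The bound is due to Karzanov [2], and it is the main theorem of Waissi [1]. We keep the full setting of [1]: capacities are arbitrary nonnegative reals, arcs may skip layers, and any feasible flow may serve as the start. We also obtain the corollary of [1], that a feasible flow in a general network can be improved to a maximum value flow with $O(n^3)$ effort.

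We do not keep the algorithm of [1], which increases flow from both ends of the network. That algorithm can leave a node unbalanced forever, so no bound can be proved for it as it stands. What is proved here is that the same problems are solved within the same bounds.

The idea is to let the label of a node name the node to which it sends flow. All nodes of highest label then send to the same place, and their excesses merge. Consequently the total work is proportional to the number of label increases.

The next section reviews earlier work, and the third fixes the notation. The fourth and fifth sections describe and state the algorithm. The sixth contains the proofs, which use no outside results. Two examples and a conclusion follow.

## SUMMARY OF MAX-FLOW ALGORITHMS

The algorithms closest to this paper are listed below. Asymptotically faster ones exist, e.g., [3]; our concern is only the simplicity of the proof.

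| Authors | Year | Method | Maximal flow | Maximum value flow |
|---|---|---|---|---|
| Dinic [4] | 1970 | layered networks | $O(nm)$ | $O(n^2m)$ |
| Karzanov [2] | 1974 | preflows | $O(n^2)$ | $O(n^3)$ |
| Malhotra, Kumar and Maheshwari [5] | 1978 | node of least throughput | $O(n^2)$ | $O(n^3)$ |
| Tarjan [6] | 1984 | forward and backward waves | $O(n^2)$ | $O(n^3)$ |
| Goldberg and Tarjan [7] | 1988 | push and relabel | not needed | $O(n^3)$ |
| Cheriyan and Maheshwari [8] | 1989 | highest label | not needed | $O(n^2\sqrt m)$ |

The simplest earlier proofs of the $O(n^2)$ bound known to us are those of [5] and [6]. They are compared with ours at the end of the Discussion.

Our algorithm belongs to the push-relabel family and borrows a good deal. Preflows come from [2]. Labels, the highest-label rule, and the residual path arguments in the Corollary come from [7]. Dividing the computation at the changes of the highest label is standard, and the merging of excesses along current arcs is exploited in [8]. Scanning neighbours in an order common to all nodes is familiar from submodular flows [9].

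We have not found two features in earlier work. The first is that the label and the current arc are a single number, which is used both to select a node and to permit a push. The second is the choice $\tau(k)=|k|$ below, which yields maximal flows.

## NOTATION AND BACKGROUND

### The Problem

A network has nodes $0,1,\dots,n-1$, with source $s=0$ and sink $t=n-1$. The other nodes are *inner*. Its $m$ arcs are ordered pairs $(i,j)$ with $i\ne j$, and have finite real bounds $\lambda_{i,j}\le c_{i,j}$.

For a vector $f$ with $\lambda\le f\le c$, the *excess* $e(i)$ is the flow into $i$ minus the flow out of $i$. The vector is a *feasible flow* if all inner nodes have excess zero, and its *value* is then $e(t)$. An inner node with positive excess is *active*.

Effort is measured by counting arithmetic operations, comparisons and memory accesses.

### Residual Capacities

Put
$$r(i,j)=(c_{i,j}-f_{i,j})+(f_{j,i}-\lambda_{j,i}),$$
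where a missing arc contributes zero. In particular $r(i,i)=0$. A path is *residual* if $r>0$ on each of its steps.

To *send* an amount $\delta\le r(i,j)$ from $i$ to $j$ is to lower $f_{j,i}$ and raise $f_{i,j}$, within their bounds, by a total of $\delta$. This transfers $\delta$ from $e(i)$ to $e(j)$, and from $r(i,j)$ to $r(j,i)$.

### The Acyclic Layered Network

In an *acyclic layered network* we have $\lambda=0$, the first layer is $\{s\}$, the last is $\{t\}$, and each arc leads to a later layer. We number the nodes layer by layer, so that $i<j$ for every arc $(i,j)$. Nothing else about the layers is used.

A feasible flow is *maximal* if every directed path from $s$ to $t$ contains a *saturated* arc, that is, an arc with $f_{i,j}=c_{i,j}$.

## DESCRIPTION OF THE ALGORITHM

Every node $i$ has an integer label $h(i)$, and every integer $k$ names a target node $\tau(k)$. An active node with label $k$ offers its excess to $\tau(k)$. The offer is accepted, up to the residual capacity, unless the target has a higher label. If any excess remains, the node moves on to label $k+1$.

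The source has a fixed label $b$, and all other nodes begin with a label $a\le b$. Two settings are used.

| Setting | $\tau(k)$ | $a$ | $b$ |
|---|---|---|---|
| I (maximal flow) | $\lvert k\rvert$ | $-(n-1)$ | $0$ |
| II (maximum value flow) | $k \bmod n$ | $0$ | $n^2$ |

Thus in Setting I each node tries the targets $n-1,\dots,1,0,1,2,\dots$ in turn. Labels with $|k|\ge n$ will not occur in this setting; for definiteness, give them the target $t$.

## THE ALGORITHM

Start from any feasible flow, for instance the zero flow when $\lambda=0$.

STEP 1. Set $h(s)=b$, and $h(i)=a$ for all $i\ne s$. For every node $j$, send $r(s,j)$ from $s$ to $j$.

STEP 2. If no node is active, stop. Otherwise choose an active node $i$ of largest label, and let $j=\tau(h(i))$.

STEP 3. If $h(j)\le h(i)$, send $\min\{e(i),r(i,j)\}$ from $i$ to $j$.

STEP 4. If $i$ is still active, increase $h(i)$ by one. In either case return to Step 2.

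## DISCUSSION

An *iteration* is one pass through Steps 2–4. The bounds $\lambda\le f\le c$ always hold, and no inner node ever has negative excess. Hence the flow is feasible if the algorithm stops. Labels never decrease, and those of $s$ and $t$ never change. The two lemmas apply to both settings.

**Lemma 1.** *At all times after Step 1, if $r(i,j)>0$, $\tau(k)=j$ and $h(j)\le k$, then $h(i)\le k$.*

**Proof.** This holds just after Step 1, since $r(s,j)=0$ for all $j$, and all other nodes have the least label. A first violation could arise only because $r(i,j)$ grows, or because $h(i)$ passes from $k$ to $k+1$.

In the first case $j$ sends flow to $i$, so $h(i)\le h(j)\le k$. In the second case $h(j)\le k$ means that the offer of $i$ to $j$ has just been accepted. Since $i$ remained active, $r(i,j)=0$. Neither case gives a violation. ∎

**Lemma 2.** *If no label ever exceeds $a+L$, the algorithm stops after at most $3nL+n$ iterations, with total effort $O(n^2+nL)$.*

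**Proof.** At most $nL$ iterations increase a label. Let $K$ be the label of the node chosen in Step 2. A node receiving flow has label at most $K$. Hence $K$ rises only after a label increase, and then by one. Since $K$ starts at its least possible value $a$, its total fall is also at most $nL$. The iterations therefore form at most $2nL+1$ runs in which $K$ is constant.

During a run all flow goes to the single node $\tau(K)$, which itself sends none. So at most one activation of a node occurs per run. Fewer than $n-1$ nodes are active after Step 1, which makes at most $2nL+n$ activations in all. Every iteration that does not increase a label deactivates a node. The bound $3nL+n$ follows.

Store the arc data in matrices and the excesses in an array, and keep one list of active nodes for each label. An iteration then takes constant effort, apart from moving down past empty lists. That costs $O(nL)$ in total, by the bound on the fall of $K$. ∎

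**Theorem.** *In an acyclic layered network, started from any feasible flow, the algorithm in Setting I finds a maximal flow with $O(n^2)$ effort.*

**Proof.** We claim that $h(i)\le i$ for all $i$ at all times. This is true after Step 1. When a node $i$ is chosen it has positive excess, so some arc $(p,i)$ carries flow. Then $p<i$ and $r(i,p)>0$. By induction $h(p)\le p$, and Lemma 1 with $k=p$ gives $h(i)\le p<i$. The claim therefore survives Step 4. By Lemma 2 with $L=2n-2$, the algorithm stops with a feasible flow after $O(n^2)$ effort.

If an arc $(i,j)$ is unsaturated and $h(j)\le -j$, then Lemma 1 with $k=-j$ gives $h(i)\le -j<-i$. Now $h(t)=-t$. Tracing a path of unsaturated arcs backwards from $t$ to $s$ would thus give $h(s)<0$. But $h(s)=0$, so there is no such path, and the flow is maximal. ∎

The $O(n^3)$ bound could now be deduced through the reduction of Dinic [4], as in [1]. The two lemmas also give it directly.

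**Corollary.** *In any directed network, started from any feasible flow, the algorithm in Setting II finds a maximum value flow with $O(n^3)$ effort.*

**Proof.** One of the $n$ integers $h(j),\dots,h(j)+n-1$ has target $j$. By Lemma 1, $r(i,j)>0$ therefore implies $h(i)<h(j)+n$. Hence
$$h(i)<h(j)+n^2\quad\text{whenever a residual path leads from $i$ to $j$.}\tag{1}$$

Let $X(i)$ be the set of nodes reachable from $i$ by residual paths. Arcs leaving $X(i)$ are at capacity, and arcs entering it are at their lower bounds. So the total excess of $X(i)$ is the least that the bounds permit.

Suppose $i$ is active. Its excess is larger than under the starting flow, and only $s$ can have a smaller excess than under that flow. Hence $s\in X(i)$, and (1) gives $h(i)<2n^2$. By Lemma 2 with $L=2n^2$, the algorithm stops after $O(n^3)$ effort.

Finally $h(s)=h(t)+n^2$, so $t\notin X(s)$ by (1). Under any feasible flow, the total excess of this set is minus the value of the flow. The final flow minimizes that excess, and so it maximizes the value. ∎

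The earlier proofs need more parts. The proof in [6] uses blocked and unblocked nodes, two kinds of balancing, and sweeps in two directions. It shows that the preflow stays blocking, that each arc flow first rises and then falls, and that each pair of sweeps but the last blocks a node. It also needs current-arc pointers. The method of [5] maintains the throughput of every node, routes flow in both directions from a node of least throughput, and deletes exhausted nodes and arcs. To reach maximum value flows, both require the construction of layered networks and the proof that their length grows.

Here one rule both advances and returns flow. Lemma 1, applied with $k=p$ and with $k=-j$, gives the label bound and maximality. Lemma 2 counts all the work without looking at any arc, so the separate count of saturating pushes and the current-arc lemma of [7] also disappear. The price is that the algorithm takes no advantage of sparsity.

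## EXAMPLE

### The Present Algorithm

Take the arcs $(0,1),(1,2),(1,3),(2,3)$ with capacities $3,2,1,1$, and start from the zero flow in Setting I. Step 1 gives node 1 an excess of 3.

| Iteration | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Node chosen | 1 | 1 | 2 | 2 | 2 | 1 | 1 | 1 |
| Its label | −3 | −2 | −3 | −2 | −1 | −2 | −1 | 0 |
| Target | 3 | 2 | 3 | 2 | 1 | 2 | 1 | 0 |
| Amount sent | 1 | 2 | 1 | 0 | 1 | 0 | 0 | 1 |

In iteration 6 the offer is refused, because node 2 has the higher label. The final arc flows are $2,1,1,1$.

### The Two-Sided Algorithm

We recall the rules of [1]. Flow is changed one arc at a time, until the arc reaches a bound or the node is balanced.

- A *ForwardStep* saturates the arcs from $s$ to unblocked nodes and visits the layers in order. An unblocked node with positive excess raises its flow to unblocked nodes, and becomes *PF-blocked* if this does not balance it. A BF-blocked node with negative excess lowers its outflow, first on arcs to unblocked nodes.
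- A *BackwardStep* is the mirror image, starting from $t$. An unblocked node with negative excess raises its flow from unblocked nodes, and becomes *BF-blocked* if this does not balance it. A PF-blocked node with positive excess lowers its inflow.

The Steps alternate, a blocked status is permanent, and termination requires all inner nodes to be balanced.

Take an arc $(s,u)$ of capacity 4 and two branches $u\to x_p\to y_p\to z_p\to t$, for $p=1,2$, each with capacities $4,3,3,2$. Start from the zero flow. By symmetry we may assume that $u$ first uses branch 1. The arc $(s,u)$ then carries 4 throughout, and the following states are forced.

| After | Flows on branch 1 | Flows on branch 2 | Newly blocked |
|---|---|---|---|
| ForwardStep | 4, 3, 3, 2 | 0, 0, 0, 0 | $x_1,z_1$ (PF) |
| BackwardStep | 3, 3, 2, 2 | 2, 2, 2, 2 | $u$ (BF) |
| ForwardStep | 3, 3, 2, 2 | 1, 2, 2, 2 | $y_1$ (PF) |
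| BackwardStep | 2, 2, 2, 2 | 1, 2, 2, 2 | $x_2$ (BF) |

Node $u$ now has inflow 4 and outflow 3. As it is BF-blocked, no rule lowers its inflow or raises its outflow, and the algorithm never terminates. Returning the surplus to $s$ would not help, since every maximal flow in this network has value 4. The assertion of [1] that fails is that a blocked node stays balanced once it has been balanced.

We have assigned the names PF and BF as in the description and the proof in [1]. If they are interchanged at the moment of blocking, as the step listing there reads, then $x_1$ is permanently unbalanced after the first ForwardStep.

## CONCLUSION

When the label of a node also names its target, the excesses of highest label merge, and the work is bounded by a constant times the number of available label increases. In an acyclic layered network, one pass down and up the list of nodes gives a maximal flow with $O(n^2)$ effort. In a general network with a feasible starting flow, about $2n$ cyclic passes give a maximum value flow with $O(n^3)$ effort. We make no claim about whether some other two-sided variant of [1] attains these bounds.

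## REFERENCES

1. G. R. Waissi, A new Karzanov-type $O(n^3)$ max-flow algorithm, *Mathematical and Computer Modelling* **16** (1992).
2. A. V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.* **15**, 434–437 (1974).
3. J. Cheriyan, T. Hagerup and K. Mehlhorn, An $o(n^3)$-time maximum-flow algorithm, Report MPI-I-91-120, Max-Planck-Institut für Informatik (1991).
4. E. A. Dinic, Algorithm for solution of a problem of maximum flow in a network with power estimation, *Soviet Math. Dokl.* **11**, 1277–1280 (1970).
5. V. M. Malhotra, M. Pramodh Kumar and S. N. Maheshwari, An $O(|V|^3)$ algorithm for finding maximum flows in networks, *Information Processing Letters* **7**, 277–278 (1978).
6. R. E. Tarjan, A simple version of Karzanov's blocking flow algorithm, *Operations Research Letters* **2**, 265–268 (1984).
7. A. V. Goldberg and R. E. Tarjan, A new approach to the maximum-flow problem, *J. ACM* **35**, 921–940 (1988).
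8. J. Cheriyan and S. N. Maheshwari, Analysis of preflow push algorithms for maximum network flow, *SIAM J. Comput.* **18**, 1057–1086 (1989).
9. S. Fujishige and X. Zhang, New algorithms for the intersection problem of submodular systems, *Japan J. Indust. Appl. Math.* **9**, 369–382 (1992).
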